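\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumitem,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Sharp Logarithmic Bound for Support Prediction in Multiscale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SHARP SUPPORT PREDICTION IN MULTISCALE OPTIMAL TRANSPORT}
\institute{}
\maketitle

\begin{abstract}
Multiscale methods solve a discrete optimal transport (OT) problem on a small active set, predicted from the support of the solution on a coarser grid. We determine the worst-case accuracy of this prediction for the squared Euclidean cost and positive H\"older densities on a $d$-dimensional cube. If both marginals are discretized at scale $h$, then every optimal plan is supported within $O(h\log(1/h))$ of the graph of the Brenier map, and the mass at distance $th$ decays exponentially in $t$. Hence, on a grid with $n$ cells per side, dilating the coarse support by $O(\log n)$ cells gives an active set of size $O(n^d\log^d n)$ that needs no update: every optimal primal--dual pair of the sparse subproblem is optimal for the full problem. The logarithm cannot be removed. For every $m$, we construct a fixed pair of positive $C^m$ densities for which the uniform error is of order $h\log(1/h)$, and a dilation by order $\log n$ cells is necessary, at infinitely many levels. Without a lower bound on the densities, the necessary dilation can grow as a power of $n$. For images with jumps and zeros, the uniform estimate remains valid locally on an open set of full mass.
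\end{abstract}

\section{Introduction}
The optimal transport (OT) problem between two images with $N=n^d$ cells is a linear program with $N^2$ variables. A basic optimal solution uses fewer than $2N$ of them. The main difficulty at high resolution is to find these few variables without storing the others.

There are two common ways to make the problem smaller. Separability of the cost gives an equivalent network with $O(N^{1+1/d})$ arcs \cite{auricchio}, to which fast flow algorithms can be applied \cite{jacobs}. Alternatively, multiscale methods \cite{merigot,oberman,schmitzer,liu,sun,xia} solve a coarse problem first and keep only the fine variables that lie near its support. Sun, Zhang, Diao and Dai \cite{sun} recently combined this approach with an interior-point relaxation method. They solved a problem on a $2048\times2048$ grid with one to three active-set updates per level.

It has remained unclear why the coarse support is such a good predictor. The justification in \cite{sun} is weak convergence of optimal plans, and the update procedures in \cite{sun,xia} are shown to terminate finitely. Oberman and Ruan \cite{oberman} dilate the coarse support by one cell and report that this always captured the refined support. They point out that their supporting argument is not rigorous as the mesh size $h$ tends to zero. Schmitzer \cite{schmitzer} certifies optimality by shielding neighborhoods, whose size is controlled when the plan is assumed to be spatially regular. Bartels and Hertzog \cite{bartels} predict the support under an assumption on the accuracy of the multipliers. This leaves a basic question: \emph{by how many cells must the coarse support be dilated so that it contains the fine support?}

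An answer requires a uniform error estimate, since one missing variable destroys exactness. Most available estimates hold in the mean. Berman \cite{berman} and Li and Nochetto \cite{li} obtained the rate $h^{1/2}$ in $L^2$, and the stability bounds of \cite{manole,balakrishnan} give the rate $h$ when the Brenier map is bi-Lipschitz. By monotonicity of the support, the latter implies a uniform error of order $h^{2/(d+2)}$. In the plane, the corresponding active set is as large as the network of \cite{auricchio}. Segers \cite{segers} proved uniform convergence without a rate. Recent work also treats the stability of plans \cite{ford}, the stability of potentials in $L^q$ \cite{gms}, and the supports of quadratically regularized plans \cite{gsn}.

The closest earlier work is the large-scale regularity theory of Goldman, Huesmann and Otto \cite{gho}. They consider transport between the Lebesgue measure and a measure close to it at all scales, and control the displacement up to a shift that accumulates over dyadic scales. In that setting, an interior upper bound with one logarithm already follows from their iteration. We borrow their idea of recentering the displacement at every scale. Here, however, the densities vary, the Brenier map is not affine, both marginals are discrete, and the estimate is needed up to the boundary. We use a blow-up argument modeled on Simon's proof of the Schauder estimates \cite{simon}.

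Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}[leftmargin=3em]
\item[$\bullet$] Analytically, we consider positive H\"older densities on a cube and arbitrary perturbations of both marginals of size $h$ in the $\infty$-Wasserstein distance. Every optimal plan lies within $O(h\log(1/h))$ of the Brenier map, and the error has exponential tails at scale $h$ (Theorem~\ref{thm:global}). A local version covers piecewise H\"older images (Corollary~\ref{cor:partial}).

\item[$\bullet$] Algorithmically, we prove that a dilation by $O(\log n)$ cells makes a single sparse subproblem exact, for both the primal and the dual. A dilation by $R$ cells misses a mass that is exponentially small in $R$, uniformly in the resolution (Theorem~\ref{thm:exact}). A rule that doubles the radius needs at most $\log_2\log_2 n+O(1)$ updates over the whole hierarchy.

\item[$\bullet$] Conversely, we show that the uniform error and the radius are of optimal order, even for a uniform source and a fixed $C^m$ target (Theorem~\ref{thm:lower}). Thus no fixed dilation is exact in general. One dark spot can force a radius of order $n^{2/9}$ (Proposition~\ref{prop:dark}).
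\end{itemize}

\begin{table}[h]
\centering
\caption{Orders of the uniform error, the dilation radius and the active set for positive H\"older densities, where $h=1/n$ and $N=n^d$}\label{tab}
\begin{tabular}{l c c c}
\hline
 & Error & Radius & Variables\\
\hline
$L^2$ stability and monotonicity & $h^{2/(d+2)}$ & $n^{d/(d+2)}$ & $N^{1+d/(d+2)}$\\
Theorems~\ref{thm:global} and~\ref{thm:exact} & $h\log(1/h)$ & $\log n$ & $N\log^dN$\\
Lower bound, Theorem~\ref{thm:lower} & $h\log(1/h)$ & $\log n$ & \\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} describes the hierarchy and lists the results that we quote. Section~\ref{sec:local} establishes the uniform estimates, and Section~\ref{sec:multi} applies them to multiscale methods. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:concl} closes with the limitations of the analysis. The longer proofs are in the appendix.

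\textbf{Notation.} The Euclidean norm is $|\cdot|$, the open ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. The H\"older seminorm is $[\cdot]_\alpha$, and $\partial u$ is the subdifferential of a convex function $u$. We put $L(t)=\log(2+t)$. Unless stated otherwise, $C$ is a constant that depends only on $d$ and on the parameters $\alpha,\Lambda$ below. It may change from line to line.

\section{Preliminary}\label{sec:prelim}
Let $d\ge2$ and $Q=[0,1]^d$, and let the cost be $\frac12|x-y|^2$. For $\alpha\in(0,1)$ and $\Lambda\ge1$, let $\D(\alpha,\Lambda)$ be the set of probability densities $f$ on $Q$ with $\Lambda^{-1}\le f\le\Lambda$ and $[f]_\alpha\le\Lambda$.

A \emph{potential} of an optimal plan $\pi$ on $Q\times Q$ is a convex function $u:\R^d\to\R$ such that $\partial u(\R^d)\subseteq Q$ and $y\in\partial u(x)$ for all $(x,y)\in\spt\pi$. Potentials exist by Kantorovich duality. The optimal plan between two densities $f$ and $g$ is unique \cite{brenier}. We write $\varphi$ for a potential of this plan and $T=\nabla\varphi$ for the Brenier map. A probability measure on $Q$ is an \emph{$h$-approximation} of $f$ if it can be coupled with $f\,dx$ so that no mass moves farther than $h$.

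At level $k\ge0$, we divide $Q$ into cells of side $2^{-k}$, indexed by $I_k=\{0,\dots,2^k-1\}^d$. Larger indices thus denote finer levels. Let $\mu_i$ and $\nu_j$ be the integrals of $f$ and $g$ over the cells $i$ and $j$. We place these masses at arbitrary representatives $x_i$ and $y_j$ inside the cells, which allows the random representatives of \cite{sun}. The resulting measures are $\sqrt d\,2^{-k}$-approximations. We identify $(i,j)$ with $(x_i,y_j)$, and call $j$ a \emph{partner} of $i$ if $(i,j)$ is in the support of the plan under consideration.

For an active set $\N\subseteq I_k\times I_k$, the sparse subproblem and its dual are
\begin{align}
\min\ &\sum_{(i,j)\in\N}\tfrac12|x_i-y_j|^2\pi_{ij}
&&\text{s.t. }\sum_{j}\pi_{ij}=\mu_i,\ \sum_{i}\pi_{ij}=\nu_j,\ \pi\in\R^{\N}_+,\label{P}\\
\max\ &\sum_i\mu_ia_i+\sum_j\nu_jb_j
&&\text{s.t. }s_{ij}:=\tfrac12|x_i-y_j|^2-a_i-b_j\ge0\ \text{ on }\N.\label{Du}
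\end{align}
The full problem has $\N=I_k\times I_k$. Given an optimal plan $\pi_k$ of the full problem at level $k$ and a radius $R\ge0$, define
\[
\N_{k+1}(R)=\big\{(i,j)\in I_{k+1}^2 \;\big|\; \|(\lfloor i/2\rfloor,\lfloor j/2\rfloor)-(p,q)\|_\infty\le R\text{ for some }(p,q)\in\spt\pi_k\big\}.
\]
The choice $R=0$ gives the children of the coarse support, as in \cite[Section~4.1]{sun}, and $R=1$ corresponds to \cite{oberman}. Problem \eqref{P} is feasible for every $R$, since each entry of $\pi_k$ can be split among its children in proportion to their masses.

We use five published results.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \emph{Periodic regularity} \cite{caf90,caf92,cordero}. Let $\bar f,\bar g$ be $2\mathbb Z^d$-periodic, with values in $[\Lambda^{-1},\Lambda]$ and $[\bar f]_\alpha,[\bar g]_\alpha\le\Lambda$. Let $\bar\varphi$ be convex, with $\bar\varphi-\frac12|\cdot|^2$ periodic, and let $\nabla\bar\varphi$ push $\bar f$ to $\bar g$. Then $\Lambda_1^{-1}I\le D^2\bar\varphi\le\Lambda_1I$ and $[D^2\bar\varphi]_\alpha\le\Lambda_1$, where $\Lambda_1=\Lambda_1(d,\alpha,\Lambda)$.
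\item \emph{The J\"orgens--Calabi--Pogorelov theorem} \cite{cafli,figalli}. If $U:\R^d\to\R$ is convex and $\det D^2U$ is a positive constant in the Alexandrov sense, then $U$ is a quadratic polynomial.
\item \emph{Partial regularity} \cite{figkim,dpf}. Let $f$ and $g$ vanish outside bounded open sets, on which they are locally $C^\alpha$ and bounded away from $0$ and $\infty$. Then $T$ is a $C^{1,\alpha}_{\rm loc}$ diffeomorphism between open subsets of full measure.
\item \emph{Young's estimate} \cite{young}, applied along coordinate lines. If $V$ is a $C^\alpha$ vector field with compact support in $B_M$ and $W$ is Lipschitz, then $|\int V\cdot\nabla W|\le C_M\|V\|_{C^\alpha}[W]_{1-\alpha/2}$, where the norms are taken on $B_M$.
\item \emph{The John--Nirenberg inequality} \cite{jn}. If the mean oscillation of $F$ is at most $1$ on all subcubes of a cube, then $F$ differs from its mean by more than $t$ on at most a fraction $Ce^{-t/C}$ of that cube.
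\end{enumerate}

\section{Uniform Localization of Discrete Transport Plans}\label{sec:local}
This section first derives an estimate in the mean. We then upgrade it to a uniform estimate in the interior, and finally reach the boundary by reflection.

\subsection{An Estimate in the Mean}
The two lemmas below are elementary tools. They combine the duality gap argument of \cite{gigli,li} with an integrated bound on the oscillation of subgradients, of the kind used in \cite{cpt,cdm,ford}. At a point of differentiability of a convex function $u$, put
\[
\osc_u(x,h)=\max\{|y-\nabla u(x)| \mid y\in\partial u(x'),\ |x'-x|\le h\}.
\]

\begin{lemma}\label{lem:osc}
Let $u$ be convex on $\R^d$ and $M$-Lipschitz on the $2\sqrt d\,h$-neighborhood of a coordinate cube $P$ of side $l$. Then $\int_P\osc_u(x,h)\,dx\le8d^2Ml^{d-1}h$.
\end{lemma}
\begin{proof}
The function $\tilde u(z)=u(x+z)-u(x)-\nabla u(x)\cdot z$ is convex and nonnegative. If $|z|\le h$ and $0\ne q\in\partial\tilde u(z)$, then $h|q|\le\tilde u(z+hq/|q|)$. This point is in the convex hull of the points $\pm te_i$, where $t=2\sqrt d\,h$. Hence
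\[
h\osc_u(x,h)\le\sum_{i=1}^d\big(u(x+te_i)+u(x-te_i)-2u(x)\big).
\]
The integral of the $i$-th term in the variable $x_i$ telescopes, and is at most $2Mt^2$.\qed
\end{proof}

Let $\pi$ be an optimal plan between $h$-approximations of $f$ and $g$. By gluing couplings, we obtain random points such that
\begin{equation}\label{glue}
X\sim f,\quad Y\sim g,\quad (X',Y')\sim\pi,\quad |X-X'|\le h,\quad |Y-Y'|\le h.
\end{equation}

\begin{lemma}\label{lem:mean}
If $f,g\le\Lambda$, then every potential $u$ of $\pi$ satisfies $\int_Q|\nabla u-T|f\,dx\le Ch$.
\end{lemma}
\begin{proof}
Choose optimal potentials with $\varphi(x)=\max_{y\in Q}(x\cdot y-\psi(y))$ and $\psi(y)=\max_{x\in Q}(x\cdot y-\varphi(x))$ on $\R^d$. The gap $G(x,y)=\varphi(x)+\psi(y)-x\cdot y$ is nonnegative for $y\in Q$. Almost every pair $(x,y)$ of the continuous plan satisfies $G(x,y)=0$, $y=\nabla\varphi(x)$ and $x=\nabla\psi(y)$. If $|x'-x|,|y'-y|\le h$, then
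\begin{align*}
G(x',y')&=[\varphi(x')-\varphi(x)-y\cdot(x'-x)]+[\psi(y')-\psi(y)-x\cdot(y'-y)]\\
&\qquad-(x'-x)\cdot(y'-y)\\
&\le h\osc_\varphi(x,h)+h\osc_\psi(y,h)+h^2.
\end{align*}
Moving both ends of the continuous plan by at most $h$ gives a plan with the marginals of $\pi$. Since $\pi$ minimizes $\int G$ among such plans, Lemma~\ref{lem:osc} yields $\mathbb E\,G(X',Y')\le Ch^2$.

Let $e$ be a unit vector in the direction of $Y'-T(X)$, and let $q\in\partial\varphi(X'+he)$. Then $0\le G(X'+he,Y')\le G(X',Y')+he\cdot(q-Y')$. Therefore
\[
|Y'-T(X)|\le h^{-1}G(X',Y')+\osc_\varphi(X,2h).
\]
Also $|\nabla u(X)-Y'|\le\osc_u(X,h)$. Take expectations and apply Lemma~\ref{lem:osc}.\qed
\end{proof}

\subsection{Interior Estimates}
A \emph{local configuration} at scale $h$ consists of the following data.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item A function $\varphi$ on $B_2$ with $\Lambda^{-1}I\le D^2\varphi\le\Lambda I$ and $[D^2\varphi]_\alpha\le\Lambda$, and a function $g$ on $T(B_2)$, where $T=\nabla\varphi$, with $\Lambda^{-1}\le g\le\Lambda$ and $[g]_\alpha\le\Lambda$. We put $f=(g\circ T)\det D^2\varphi$.
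\item A convex function $u:\R^d\to\R$ and a measure $\lambda$ on $\R^d\times\R^d$. The first marginal of $\lambda$ equals $f\,dx$ on $B_2$, and the second equals $g\,dy$ on $T(B_2)$. For $\lambda$-almost every $(x,y)$, there are $x'$ and $y'\in\partial u(x')$ with $|x-x'|,|y-y'|\le h$.
\item The bound $\int_{B_2}|\nabla w|\le\Lambda h$ for the difference $w=u-\varphi$.
\end{enumerate}
We measure $w$ by its distance from the affine functions,
\begin{equation}\label{omega}
\omega(x,r)=\min_{\ell\text{ affine}}\ \sup_{B(x,r)}|w-\ell|,
\end{equation}
and we put $\rho(x)=2-|x|$. The key step is that $w$ is of order $h$ in the Zygmund seminorm, with no logarithmic loss. It is proved in Appendix~A.

\begin{lemma}\label{lem:zyg}
There is $h_0=h_0(d,\alpha,\Lambda)>0$ such that every local configuration with $h\le h_0$ satisfies $\omega(x,r)\le C\rho(x)^{-d}hr$ for all $x\in B_2$ and $0<r\le\rho(x)/2$.
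\end{lemma}

The proof magnifies a ball on which the estimate fails the most. If the error in the slope is small compared with the radius, the limit solves a linear elliptic equation. Otherwise, it solves the Monge--Amp\`ere equation. A Liouville theorem excludes each case. Summation over dyadic scales and an energy inequality then give the next theorem; see Appendix~B.

\begin{theorem}\label{thm:local}
After decreasing $h_0$, every local configuration with $h\le h_0$ has the following properties. For all $x,\tilde x\in B_1$, $y\in\partial u(x)$ and $\tilde y\in\partial u(\tilde x)$,
\begin{align}
|y-T(x)|&\le Ch\,L(1/h),\label{e1}\\
|(y-T(x))-(\tilde y-T(\tilde x))|&\le Ch\,L(|x-\tilde x|/h),\label{e2}\\
|w(x)-w(\tilde x)|&\le Ch\,|x-\tilde x|\,L(1/|x-\tilde x|).\label{e3}
\end{align}
Moreover, $|\{x\in B_1 \mid |\nabla w(x)|>th\}|\le Ce^{-t/C}$ for all $t\ge0$.
\end{theorem}

\subsection{Estimates up to the Boundary}
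\begin{theorem}\label{thm:global}
Let $f,g\in\D(\alpha,\Lambda)$ and $h>0$. Let $\pi$ be any optimal plan between $h$-approximations of $f$ and $g$. Then \eqref{e1} and \eqref{e2} hold for all $(x,y),(\tilde x,\tilde y)\in\spt\pi$, and
\begin{equation}\label{e4}
\pi\big(\{|y-T(x)|>th\}\big)\le Ce^{-t/C},\qquad t\ge0.
\end{equation}
For every potential $u$ of $\pi$, the function $w=u-\varphi$ satisfies \eqref{e3} on $Q$.
\end{theorem}
\begin{proof}
All claims are trivial if $h$ is bounded below, so let $h$ be small. Let $\Gamma$ be the group generated by the reflections in the faces of $Q$. The folding map $\sigma:\R^d\to Q$, defined by $\sigma(\gamma x)=x$ for $x\in Q$ and $\gamma\in\Gamma$, is $1$-Lipschitz. Put $a=\frac12|\cdot|^2-u$ on $Q$ and $\bar u=\frac12|\cdot|^2-a\circ\sigma$. For $x\in Q$, $y\in\partial u(x)$ and $z\in\R^d$,
\[
a(\sigma z)-a(x)\le\tfrac12|\sigma z-y|^2-\tfrac12|x-y|^2\le\tfrac12|z-\gamma y|^2-\tfrac12|\gamma x-\gamma y|^2.
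\]
This says that $\gamma y$ is a subgradient of $\bar u$ at $\gamma x$. In particular, $\bar u$ is convex. Extend $\varphi$ to $\bar\varphi$ in the same way. Then $\nabla\bar\varphi$ pushes $f\circ\sigma$ to $g\circ\sigma$, and (R1) applies.

With the notation of \eqref{glue}, let $\lambda$ be the sum over $\gamma\in\Gamma$ of the laws of $(\gamma X,\gamma Y)$. Its marginals are $f\circ\sigma$ and $g\circ\sigma$. After dividing all lengths by $2\sqrt d$ and enlarging $\Lambda$, the data $\bar\varphi,\bar u,\lambda$ form a local configuration. Condition (H3) follows from Lemma~\ref{lem:mean} and symmetry. Theorem~\ref{thm:local} gives \eqref{e1}--\eqref{e3}. By \eqref{e2} for $\bar u$, we have $|Y'-T(X')|\le|\nabla w(X)|+Ch$, which gives \eqref{e4}.\qed
\end{proof}

Taking $x=\tilde x$ in \eqref{e2} shows that the partners of a cell lie within a bounded number of cells of each other. More generally, $|y-\tilde y|\le C(|x-\tilde x|+h)$ on the support. Optimal plans therefore have spatial regularity of the kind assumed in \cite{schmitzer}.

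The next result shows that singularities of $T$ do not affect the rate away from them. It covers piecewise H\"older images with jumps and with nonconvex or disconnected supports.

\begin{corollary}\label{cor:partial}
Let $f,g$ be densities on $Q$ as in \textup{(R3)}. There is an open set of full $f$-mass such that, for each of its compact subsets $\mathcal K$, estimates \eqref{e1}, \eqref{e2} and \eqref{e4} hold for the restriction of $\pi$ to $\mathcal K\times Q$. The constants depend on $f$, $g$ and $\mathcal K$.
\end{corollary}
\begin{proof}
Take the open set from (R3). Cover $\mathcal K$ by finitely many balls whose doubles are compactly contained in it. On each doubled ball, the law of $(X,Y)$ gives a local configuration after rescaling. Here (H3) holds because Lemma~\ref{lem:mean} requires only bounded densities. Conclude as in Theorem~\ref{thm:global}. For distant points, \eqref{e2} follows from \eqref{e1}.\qed
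\end{proof}

\begin{remark}
Theorem~\ref{thm:global} does not use a grid. It applies to semi-discrete schemes and to empirical measures. For $M$ independent samples from each density, one may take $h=C(\log M/M)^{1/d}$ if $d\ge3$, and $h=C(\log M)^{3/4}M^{-1/2}$ if $d=2$, with high probability \cite{gts}. The empirical optimal matching then converges to $T$ uniformly at the rate $h\log M$.
\end{remark}

\section{A Multiscale Method with Logarithmic Dilation}\label{sec:multi}
In this section, $f,g\in\D(\alpha,\Lambda)$. By the proof of Theorem~\ref{thm:global}, $T$ is a bijection of $Q$ with $\Lambda_1^{-1}I\le DT\le\Lambda_1I$.

\subsection{Exactness of the Predicted Active Set}
\begin{theorem}\label{thm:exact}
Let $\pi_k$ and $\pi_{k+1}$ be any optimal plans at levels $k$ and $k+1$. Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every $R\ge0$, each source cell occurs in at most $C(R+1)^d$ pairs of $\N_{k+1}(R)$. The mass of $\pi_{k+1}$ outside $\N_{k+1}(R)$ is at most $Ce^{-R/C}$.
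\item There is $C_0=C_0(d,\alpha,\Lambda)$ such that $\spt\pi_{k+1}\subseteq\N_{k+1}(R)$ whenever $R\ge C_0(k+1)$.
\item For such $R$, every optimal solution of \eqref{Du} with $\N=\N_{k+1}(R)$ is feasible and optimal for the full dual problem.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $h=2^{-k-1}$ and $t_{ij}=|y_j-T(x_i)|$, and define $t_{pq}$ in the same way at level $k$. By \eqref{e1}, these quantities are at most $\delta:=C(k+1)h$ on both supports.

(i) Fix $i$. The coarse pairs that generate pairs $(i,j)\in\N_{k+1}(R)$ have their sources within $C(R+1)h$ of $x_i$. By \eqref{e2}, their targets are within $C(R+1)h$ of each other. This proves the first claim.

Let $(i,j)\notin\N_{k+1}(R)$ and $p=\lfloor i/2\rfloor$. Every partner $q$ of $p$ satisfies $|y_j-y_q|\ge2h(R-1)$, and hence
\begin{equation}\label{outside}
t_{ij}+t_{pq}\ge2Rh-Ch.
\end{equation}
For large $R$, either $t_{ij}>Rh/2$, or $t_{pq}>Rh/2$ for all partners $q$ of $p$. The masses of these two events are bounded by \eqref{e4} at levels $k+1$ and $k$, respectively.

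(ii) If $C_0$ is large, then \eqref{outside} and $t_{pq}\le\delta$ give
\begin{equation}\label{tube}
\spt\pi_{k+1}\subseteq\{(i,j)\mid t_{ij}\le Rh\}\subseteq\N_{k+1}(R).
\end{equation}

(iii) We use the shielding argument of \cite{schmitzer}. By (ii), $\pi_{k+1}$ is optimal for the sparse subproblem. Thus the slacks vanish on $\spt\pi_{k+1}$. Fix $j$, and let $i\in I_{k+1}$ minimize $s_{ij}$. By \eqref{tube}, it suffices to show that $e=y_j-T(x_i)$ satisfies $|e|\le Rh$.

Suppose not. Let $z=T^{-1}(y_j)$, and let $\hat e$ be the unit vector from $x_i$ toward $z$. Then $|z-x_i|\ge|e|/\Lambda_1$ and $\hat e\cdot e\ge|e|/\Lambda_1^2$. For large $C_0$, the point $x_i+2\sqrt d\,\Lambda_1^2h\hat e$ lies on the segment $[x_i,z]\subseteq Q$. Let $i'$ be a cell containing it, and let $j'$ be a partner of $i'$. Then
\[
(x_{i'}-x_i)\cdot e\ge\sqrt d\,h|e|,\qquad |x_{i'}-x_i|\le Ch,\qquad t_{ij'}\le C\delta\le Rh.
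\]
Hence $s_{ij'}\ge0=s_{i'j'}$, and
\[
s_{ij}-s_{i'j}=s_{ij'}-s_{i'j'}+(x_{i'}-x_i)\cdot(y_j-y_{j'})\ge\sqrt d\,h|e|-Ch\delta>0.
\]
This contradicts the choice of $i$.\qed
\end{proof}

No nondegeneracy is assumed. Parts (ii) and (iii) also hold for every larger active set, because their proofs use only \eqref{tube}. One may therefore dilate any estimate that contains the coarse support, such as the relaxed support of \cite[Section~4.3]{sun} after successful identification.

\subsection{The Number of Active-Set Updates}
The constant $C_0$ need not be known in advance. Algorithm~\ref{alg} finds a sufficient radius by doubling.

\begin{algorithm}[h]
\caption{A multiscale method with a doubling radius}\label{alg}
\begin{description}
\item[\textbf{Step 0:}] Given the finest level $K\ge1$, let $\pi_0$ be the trivial plan. Set $k=0$ and $R=1$.
\item[\textbf{Step 1:}] Compute optimal solutions $\pi_{k+1}$ and $(a,b)$ of \eqref{P} and \eqref{Du} with $\N=\N_{k+1}(R)$.
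\item[\textbf{Step 2:}] If $(a,b)$ is infeasible for the full dual problem, set $R=2R$ and go to Step~1.
\item[\textbf{Step 3:}] Set $k=k+1$. If $k=K$, return $\pi_K$. Otherwise, go to Step~1.
\end{description}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Let $N=2^{dK}$. Algorithm~\ref{alg} returns an optimal plan after at most $\log_2K+C$ updates in Step~2, counted over all levels. Its subproblems have $O(N\log^dN)$ variables in total.
\end{corollary}
\begin{proof}
Every accepted plan is optimal by duality. By Theorem~\ref{thm:exact}(iii), no update occurs once $R\ge C_0K$. Thus $R\le CK$ throughout, and a subproblem at level $k$ has at most $CR^d2^{dk}$ variables. The sums over the radii and over the levels are geometric.\qed
\end{proof}

\section{Sharpness Analysis}\label{sec:sharp}
In this section, the representatives are the cell centers. On a grid, the quadratic cost is linear in displacements of at most one cell per coordinate in a fixed orthant. The discrete problem therefore cannot distinguish a gradient field from another field with the same divergence, as long as both stay in that range. The continuous problem selects the gradient, which can be much larger.

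Let $o$ be the center of $Q$, and fix $0<l\le1/(24\sqrt d)$. Choose $v_0\in C_c^\infty(B(o,l))$, a ball $B^*=B(x^*,r^*)\subseteq B(o,l)$ and $\beta>0$ such that, for each coordinate $i$,
\[
0\le\operatorname{sgn}(x_i-o_i)\,\partial_iv_0\le\tfrac12\ \text{ on }Q,\qquad x_i>o_i\ \text{ and }\ \partial_iv_0\ge2\beta\ \text{ on }B^*.
\]
A small negative multiple of a radially decreasing bump function will do. Put
\[
\kappa_h(x)=\tfrac h2\max\{\tfrac14-\|x-o\|_1,0\}.
\]

\begin{lemma}\label{lem:pin}
Let $h=2^{-k}\le1/(8d)$, and let $f$ be a smooth positive density. Let $v_1\in C_c^\infty(B^*)$, $V\in C_c^\infty(B^*;\R^d)$ and $v=v_0+v_1$. Suppose that $\dv(fV)=0$ and, in the supremum norm,
\[
\|\nabla v_1-V\|\le\beta,\qquad h\|D^2v\|\le\tfrac12,\qquad h\|V\|\,(\|DV\|+\|D^2v\|)\le\beta.
\]
Let $g$ be the image of $f$ under $T=\mathrm{id}+h\nabla v$. Then $T$ is the Brenier map, and $(\kappa_h,-\kappa_h)$ is an optimal dual solution at level $k$. Its tight pairs, and hence the supports of all optimal plans at level $k$, satisfy $\|y-x\|_\infty\le h$.
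\end{lemma}
\begin{proof}
The map $T$ is the gradient of a uniformly convex function and is the identity outside $B(o,l)$. The time-$h$ flow $S$ of $-V$ preserves $f$, so $\Psi=T\circ S$ also pushes $f$ to $g$. We have $\Psi=\mathrm{id}+h\nabla v_0$ outside $B^*$, and $|\Psi-\mathrm{id}-h\nabla v_0|\le2\beta h$ on $B^*$. Since $2\beta\le\frac12$, the map $\Psi$ moves each coordinate away from $o$ by an amount in $[0,h]$.

For any cell centers $x$ and $y$,
\[
\kappa_h(x)-\kappa_h(y)\le\tfrac h2\|x-y\|_1\le\tfrac12|x-y|^2,
\]
and the second inequality is strict unless $\|x-y\|_\infty\le h$. Round both ends of the plan induced by $\Psi$ to cell centers. In the resulting feasible plan, each coordinate stays fixed or moves one cell away from $o$, and all motion takes place where $\kappa_h>0$. Both inequalities are equalities on its support. The claims follow by complementary slackness.\qed
\end{proof}

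\begin{lemma}\label{lem:chain}
Let $f,g$ be positive H\"older densities, and let $\pi_j$ be optimal at level $j$. If $\spt\pi_{j+1}\subseteq\N_{j+1}(R_j)$ for all $j\ge k$, then
\[
\dist\big((x,T(x)),\spt\pi_k\big)\le C_d\sum_{j\ge k}(R_j+1)2^{-j}\qquad\text{for all }x\in Q.
\]
\end{lemma}
\begin{proof}
Every point of $\spt\pi_{j+1}$ is within $C_d(R_j+1)2^{-j}$ of $\spt\pi_j$. By Theorem~\ref{thm:global}, the distance from $(x,T(x))$ to $\spt\pi_j$ tends to zero.\qed
\end{proof}

We apply these lemmas to a truncation of the classical function $z_1\log|z|$, whose gradient is unbounded but differs from a divergence-free field by a bounded one. A logarithm is similarly unavoidable in the uniform error of linear finite elements \cite{haverkamp}. To obtain one fixed pair of densities, we must combine infinitely many such examples without any exchange of mass between them. This is done in Appendix~C.

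\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\ge1$ and $f\equiv1$. There are a density $g\in C^m(Q)$ with $\frac12\le g\le2$ and a constant $c>0$ such that, for every choice of optimal plans $\pi_k$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For infinitely many $k$, we have $\max_{(x,y)\in\spt\pi_k}|y-T(x)|\ge ck2^{-k}$.
\item For infinitely many $k$, we have $\spt\pi_{k+1}\not\subseteq\N_{k+1}(ck)$.
\end{enumerate}
\end{theorem}

For these densities, an indefinitely continued run of Algorithm~\ref{alg} makes at least $\log_2K-O(1)$ updates up to level $K$, for infinitely many $K$. The count in Corollary~\ref{cor:alg} is thus sharp up to an additive constant. Finally, the lower bound on the densities cannot be dropped.

\begin{proposition}\label{prop:dark}
Let $d=2$. There are $c,M>0$ with the following property. For every large $k$, there are positive densities with $\|f\|_{C^1},\|g\|_{C^1}\le M$ such that, for every choice of optimal plans, $\spt\pi_{j+1}\not\subseteq\N_{j+1}(c\,2^{2j/9})$ for some $j\ge k$.
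\end{proposition}
\begin{proof}
Put $h=2^{-k}$, $r=h^{1/3}$, $z=x-x^*$ and $q=r^2+|z|^2$. Let $f$ be proportional to $q^{4/3}$. Fix $\chi\in C_c^\infty(B^*)$ equal to $1$ near $x^*$, and define
\[
v_1=\beta'\chi z_1q^{-1/3},\qquad \psi=\beta'\chi z_2\big(r^2+\tfrac13|z|^2\big),\qquad V=q^{-4/3}(\partial_2\psi,-\partial_1\psi).
\]
Then $\dv(fV)=0$. On the neighborhood where $\chi=1$,
\[
\nabla v_1=V=\beta'q^{-4/3}\big(r^2+\tfrac13z_1^2+z_2^2,\,-\tfrac23z_1z_2\big).
\]
Hence $\|\nabla v_1-V\|\le\beta$ for a small $\beta'>0$ independent of $k$. Moreover, $\|D^iv\|+\|D^{i-1}V\|=O(r^{1/3-i})$ for $i=1,2,3$. Thus Lemma~\ref{lem:pin} applies for large $k$. Also $\|T-\mathrm{id}\|_{C^2}=O(h^{1/9})$, so $f$ and $g$ are bounded in $C^1$.

We have $|T(x^*)-x^*|\ge\beta'hr^{-2/3}=\beta'h^{7/9}$, whereas $\|y-x\|_\infty\le h$ on $\spt\pi_k$. So $(x^*,T(x^*))$ is at distance at least $\beta'h^{7/9}/2$ from $\spt\pi_k$. For small $c$, this is incompatible with Lemma~\ref{lem:chain} for $R_j=c\,2^{2j/9}$.\qed
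\end{proof}

\section{Conclusion}\label{sec:concl}
For positive H\"older densities, the coarse support predicts the fine support to within $\Theta(\log n)$ cells in the worst case. A bounded radius misses only an exponentially small mass, but it does not guarantee exactness. A logarithmic radius reduces each level to one sparse subproblem of near-linear size.

The analysis concerns the quadratic cost and exactly solved subproblems. Its constants come from a compactness argument and are not explicit. Our update rule is geometric, and we do not bound the number of updates of rules that add only violated constraints, such as the one in \cite{sun}. Uniform estimates near the singular set of $T$ also remain open.

\section*{Appendix: Proofs}

\noindent\textbf{A. Proof of Lemma~\ref{lem:zyg}:}
Write $\partial w(x)=\partial u(x)-T(x)$, and let $p(x,r)$ be the slope of a minimizer in \eqref{omega}. Note that $T(B(x,r))\supseteq B(T(x),r/\Lambda)$ whenever $B(x,r)\subseteq B_2$.

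\smallskip
\emph{Step 1: Elementary estimates.} For $e\in\partial w(x)$ and almost every $z\in B_2$, convexity of $u$ gives
\[
w(z)\ge w(x)+e\cdot(z-x)-\tfrac\Lambda2|z-x|^2,\qquad(\nabla w(z)-e)\cdot(z-x)\ge-\Lambda|z-x|^2.
\]
Average the second inequality over $B(x+re/|e|,r)$, where $r=\min\{\rho(x)/2,h^{1/(d+1)}\}$. By (H3),
\begin{equation}\label{A1}
|e|\le C(r+hr^{-d})\le C\big(h^{1/(d+1)}+h\rho(x)^{-d}\big).
\end{equation}
The first inequality and the divergence theorem give, respectively,
\begin{equation}\label{A2}
|e-p(x,r)|\le\frac{2\omega(x,r)}r+\Lambda r,\qquad |p(x,r)|\le\frac{d\,\omega(x,r)}r+Chr^{-d}.
\end{equation}
If $B(x,r)\subseteq B(x',r')$, then $|p(x,r)-p(x',r')|\le2\omega(x',r')/r$.

Suppose now that, for some $x_0$, $\bar r$ and $\delta$,
\begin{equation}\label{A3}
\omega(x,r)\le C\delta r\qquad\text{for all }x\in B(x_0,\bar r),\ r\le2\bar r.
\end{equation}
Let $x\in B(x_0,\bar r)$ and $r,s\le\bar r$, and put $t=\max\{r,s,|x-x_0|\}$. Pass from $B(x,r)$ to $B(x,t)\subseteq B(x_0,2t)$, and from $B(x_0,s)$ to $B(x_0,2t)$, by steps that at most double the radius. This yields
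\begin{equation}\label{A4}
|p(x,r)-p(x_0,s)|\le C\delta\,L(t/\min\{r,s\}).
\end{equation}
If $\delta\le s$, then the choice $r=\delta$ and \eqref{A2} give
\begin{equation}\label{A5}
|e-p(x_0,s)|\le C\delta\,L\big((|x-x_0|+s)/\delta\big),\qquad e\in\partial w(x).
\end{equation}
If $x,\tilde x\in B(x_0,Ms)$, where $M\ge1$ and $2Ms\le\bar r$, then the choice $r=|x-\tilde x|$ gives
\begin{equation}\label{A6}
|w(x)-w(\tilde x)-p(x_0,s)\cdot(x-\tilde x)|\le C\delta r\big(L(M)+L(s/r)\big).
\end{equation}

\smallskip
\emph{Step 2: Choice of a ball.} The quantity
\[
Z=\sup\{\rho(x)^d\omega(x,r)/r \mid x\in B_2,\ 0<r\le\rho(x)/2\}
\]
is finite, because $w$ is Lipschitz on $B_2$. If the lemma is false, there is a sequence of configurations with $h\to0$ and $Z/h\to\infty$. We suppress its index, and all limits below are taken along it. Choose $x_0$ and $r_0\le\rho/2$, where $\rho=\rho(x_0)$, such that
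\[
\delta:=\omega(x_0,r_0)/r_0\ge Z/(2\rho^d).
\]
Then $h\rho^{-d}=o(\delta)$, and in particular $h=o(\delta)$. Condition \eqref{A3} holds with $\bar r=\rho/5$. Since $\delta\le\sup_{B(x_0,\rho/2)}|\nabla w|$, estimate \eqref{A1} gives $\delta^{d+1}\le Ch=o(\delta\rho^d)$. Thus $\delta=o(\rho)$.

We also have $r_0=o(\rho)$. To see this, fix $\theta\le1/4$, and let $w_r(x)$ be the mean of $w$ over $B(x,r)$, where $r=\theta\rho$. On $B(x_0,r_0)$, we have $|w-w_r|\le C\delta r$ and $|\nabla w_r|\le Chr^{-d}=o(\delta)$. Hence $\delta r_0=\omega(x_0,r_0)\le C\delta\theta\rho+o(\delta r_0)$, and $\theta$ is arbitrary.

Put $s=\max\{r_0,\delta\}=o(\rho)$, $\varepsilon=\delta/s\le1$ and $\bar p=p(x_0,s)$. By \eqref{A2}, $|p(x_0,\bar r)|\le C\delta$. So \eqref{A4} gives $|\bar p|\le C\delta L(\rho/s)$, and therefore
\begin{equation}\label{A7}
|\bar p|=o(\rho),\qquad|\bar p|s^\alpha=o(\delta).
\end{equation}

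\smallskip
\emph{Step 3: Rescaling.} With $y_0=T(x_0)$, define
\[
\Phi(\xi)=\frac{\varphi(x_0+s\xi)-\varphi(x_0)-sy_0\cdot\xi}{s^2},\qquad
W(\xi)=\frac{w(x_0+s\xi)-w(x_0)-s\bar p\cdot\xi}{\delta s}.
\]
The function $U=\Phi+\varepsilon W$ is a rescaling of $u$ minus an affine function, so it extends to a convex function on $\R^d$. Let $\hat\lambda$ be $s^{-d}$ times the image of $\lambda$ under
\[
(x,y)\mapsto(\xi,\eta)=\big((x-x_0)/s,\ (y-y_0-\bar p)/s\big).
\]
On each fixed ball, its marginals eventually have the densities $\hat f(\xi)=f(x_0+s\xi)$ and $\hat g(\eta)=g(y_0+\bar p+s\eta)$. Almost every pair is within $\tau=h/s=o(\varepsilon)$, in each variable, of the graph of $\partial U$.

Pass to a subsequence along which $\varepsilon\to\varepsilon_\infty$, $D^2\varphi(x_0)\to A$ and $g(y_0)\to g_\infty$. Locally, $\Phi\to\frac12\xi\cdot A\xi$ in $C^2$, $\hat g\to g_\infty$ uniformly, and $\hat f\to f_\infty=g_\infty\det A$ in $C^\alpha$. By \eqref{A6}, $W$ is locally bounded in $C^{1-\alpha/2}$. We may assume that $W\to W_\infty$ locally uniformly, where
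\begin{equation}\label{A8}
|W_\infty(\xi)|\le C|\xi|L(|\xi|)\qquad\text{for }|\xi|\ge1.
\end{equation}
Thus $U$ converges locally uniformly to the convex function $U_\infty=\frac12\xi\cdot A\xi+\varepsilon_\infty W_\infty$, which grows superlinearly.

No mass escapes to infinity, in the following sense. For each $M$ there is $M'$ such that, eventually and $\hat\lambda$-almost everywhere,
\begin{equation}\label{A9}
\min\{|\xi|,|\eta|\}\le M\quad\Longrightarrow\quad\max\{|\xi|,|\eta|\}\le M'.
\end{equation}
Indeed, the subgradients of $U$ are locally uniformly bounded. Conversely, $\eta'\in\partial U(\xi')$ and $U(0)=0$ imply $U(\xi')\le|\eta'||\xi'|$. On the other hand, $U(\xi')\ge(M+2)|\xi'|$ on a large sphere, and hence outside it by convexity.

\smallskip
\emph{Step 4: The case $\varepsilon_\infty>0$.} A subsequence of the measures $\hat\lambda$ converges vaguely to a measure on the graph of $\partial U_\infty$. By \eqref{A9}, its marginals have the constant densities $f_\infty$ and $g_\infty$. The vectors that are subgradients at two different points form a null set. Hence $g_\infty|\partial U_\infty(E)|=f_\infty|E|$ for every compact set $E$. In other words, $\det D^2U_\infty=\det A$ in the Alexandrov sense.

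By (R2), $W_\infty$ is a polynomial of degree at most two. By \eqref{A8}, it is affine. Gradients of convex functions converge locally uniformly when the limit function is $C^1$. Thus $\nabla W$ converges to the constant $\nabla W_\infty$ in $L^\infty(B_1)$. Since $r_0\le s$, we obtain the contradiction
\[
\delta=\omega(x_0,r_0)/r_0\le\delta\|\nabla W-\nabla W_\infty\|_{L^\infty(B_1)}=o(\delta).
\]

\smallskip
\emph{Step 5: The case $\varepsilon_\infty=0$.} Now $s=r_0$ eventually. So $W$, and hence $W_\infty$, has distance $1$ from the affine functions in $L^\infty(B_1)$. Fix $\zeta\in C_c^\infty(\R^d)$. Choose $M$ such that, eventually, $\spt\zeta\subseteq\nabla\Phi(B_{M/2})$ and $\zeta(\eta)=0$ for almost all pairs with $|\xi|\ge M$. Since $T$ pushes $f$ to $g$,
\[
J:=\int_{|\xi|<M}\big(\zeta(\eta)-\zeta(\nabla\Phi(\xi))\big)d\hat\lambda
=\int\zeta(z)\big(g(y_0+\bar p+sz)-g(y_0+sz)\big)dz.
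\]
If $|\bar p|\ge s$, then $J=O(|\bar p|^\alpha)=O(|\bar p|s^{\alpha-1})$. If $|\bar p|<s$, the same bound follows from
\[
J=\int\big(\zeta(z-\bar p/s)-\zeta(z)\big)\big(g(y_0+sz)-g(y_0)\big)dz.
\]
By \eqref{A7}, $J=o(\varepsilon)$ in both cases.

By \eqref{A5}, $|\eta-\nabla\Phi(\xi)|=O(\varepsilon L(1/\varepsilon))$ for almost all pairs with $|\xi|<M$. The square of this quantity is $o(\varepsilon)$, so Taylor expansion gives
\[
J=\int_{|\xi|<M}\nabla\zeta(\nabla\Phi(\xi))\cdot\big(\varepsilon\nabla W(\xi)+\eta-\nabla U(\xi)\big)d\hat\lambda+o(\varepsilon).
\]
Here $|\eta-\nabla U(\xi)|\le\tau+\osc_U(\xi,\tau)$, whose integral is $O(\tau)=o(\varepsilon)$ by Lemma~\ref{lem:osc}. It follows that $\int V\cdot\nabla W\to0$, where $V=\hat f\,(\nabla\zeta)\circ\nabla\Phi$ on $B_M$.

The fields $V$ are supported in $B_{M/2}$ and converge in $C^\alpha$ to $V_\infty(\xi)=f_\infty(\nabla\zeta)(A\xi)$. By (R4), $\int(V-V_\infty)\cdot\nabla W\to0$. Integration by parts now gives
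\[
\int W_\infty(\xi)\operatorname{tr}\big(A\,(D^2\zeta)(A\xi)\big)d\xi=0\qquad\text{for all }\zeta.
\]
So $W_\infty$ is harmonic after a linear change of variables. By \eqref{A8} and Liouville's theorem, it is affine. This is a contradiction.\qed

\medskip
\noindent\textbf{B. Proof of Theorem~\ref{thm:local}:}
\emph{Step 1: Pointwise bounds.} By Lemma~\ref{lem:zyg}, condition \eqref{A3} holds with $\delta=h$ and $\bar r=1/16$ at every $x_0\in B_{3/2}$. By \eqref{A2} and \eqref{A4},
\begin{equation}\label{B1}
|p(x_0,r)|\le Ch\,L(1/r),\qquad r\le\bar r.
\end{equation}
With $r=h$, this and \eqref{A2} prove \eqref{e1} on $B_{3/2}$. For $x,x_0\in B_{3/2}$ and $h\le r\le\bar r$, we also have
\begin{equation}\label{B2}
|e-p(x_0,r)|\le Ch\,L\big((|x-x_0|+r)/h\big),\qquad e\in\partial w(x).
\end{equation}
This is \eqref{A5} if $|x-x_0|<\bar r$, and it follows from \eqref{e1} and \eqref{B1} otherwise. Taking $r=h$ proves \eqref{e2} on $B_{3/2}$. If $r=|x-\tilde x|\le\bar r$, then $|w(x)-w(\tilde x)|\le2\omega(x,r)+r|p(x,r)|$. This proves \eqref{e3}, after subdividing longer segments.

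\smallskip
\emph{Step 2: Recentering.} Let $x_0\in B_{5/4}$ and $Mh\le r\le1/48$, where $M$ is a large constant. Let $\ell$ be a minimizer in \eqref{omega} on $B(x_0,3r)$, with slope $\bar p$, and put $v=w-\ell$. Then $|v|\le Chr$ on this ball. By \eqref{B1}, $|\bar p|r^\alpha\le Ch$, and $|\bar p|$ tends to zero with $h$. Consider
\[
E=\{(x,y)\mid x\in B(x_0,2r)\ \text{ or }\ y-\bar p\in T(B(x_0,2r))\}.
\]
We have $\lambda(E)\le Cr^d$. We claim that, for almost every $(x,y)\in E$, the point $z=T^{-1}(y-\bar p)$ is defined and $x,z\in B(x_0,3r)$.

Let $(x',y')$ be as in (H2). First, $|x'|<7/5$. This is clear if $x\in B(x_0,2r)$. Otherwise $z\in B(x_0,2r)\subseteq B_{4/3}$. If $|x'|\ge7/5$, take $x''\in[z,x']$ with $|x''|=7/5$. By monotonicity, $(y'-y'')\cdot(x''-z)\ge0$ for some $y''\in\partial u(x'')$. But $y'-T(z)$ and $y''-T(x'')$ tend to zero with $h$, so this contradicts the strong monotonicity of $T$.

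Consequently, \eqref{e2} gives $|y-\nabla u(x)|\le Ch$. For large $M$, estimate \eqref{B2} gives
\[
|y-\bar p-T(x)|\le Ch\,L\big((|x-x_0|+3r)/h\big)\le\frac{|x-x_0|+r}{4\Lambda}.
\]
In both cases of the definition of $E$, it follows that $z$ is defined and $|z-x|\le(|x-x_0|+r)/4$. This proves the claim. Moreover, $D=|z-x|$ satisfies
\begin{equation}\label{B3}
D^2\le Ch^2L(r/h)^2\le Chr,\qquad|\nabla v(x)|\le\Lambda D+Ch.
\end{equation}

\smallskip
\emph{Step 3: An energy inequality.} Since $u$ is convex and $y-\bar p=T(z)$,
\begin{align*}
v(z)-v(x)&\ge\big[\varphi(x)-\varphi(z)-T(z)\cdot(x-z)\big]+(\nabla u(x)-y)\cdot(z-x)\\
&\ge D^2/(2\Lambda)-ChD.
\end{align*}
Let $\chi$ be a $(1/r)$-Lipschitz cutoff, equal to $1$ on $B(x_0,r)$ and to $0$ outside $B(x_0,2r)$. Put $\theta=\chi^2v$. We have $|\chi(z)^2-\chi(x)^2|\le2\chi(x)D/r+D^2/r^2$. Together with \eqref{B3}, this gives
\[
\theta(z)-\theta(x)\ge\frac{\chi(x)^2D^2}{2\Lambda}-Ch\chi(x)D-Ch^2\ge\frac1C\chi(x)^2|\nabla v(x)|^2-Ch^2.
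\]
Integrate over $E$. With $\Theta=\theta\circ T^{-1}$, extended by zero, the left-hand side becomes
\[
J=\int\Theta(y)\big(g(y+\bar p)-g(y)\big)dy.
\]
If $|\bar p|\ge r$, then $|J|\le Chr^{d+1}|\bar p|^\alpha\le Chr^d|\bar p|r^\alpha\le Ch^2r^d$. If $|\bar p|<r$, we move the shift onto $\Theta$, as in Step~5 of Appendix~A, and obtain
\[
|J|\le C|\bar p|r^\alpha\|\nabla\Theta\|_{L^1}\le Ch\int\chi^2|\nabla v|+Ch^2r^d.
\]
In either case, the Cauchy--Schwarz inequality yields
\[
\int_{B(x_0,r)}|\nabla w-\bar p|^2\le\int\chi^2|\nabla v|^2\le Ch^2r^d.
\]

The mean oscillation of $\nabla w$ is therefore at most $Ch$ on every ball in $B_{5/4}$ with radius in $[Mh,1/48]$. The same holds for smaller balls by \eqref{e2}, and for larger balls by (H3). Cover $B_1$ by finitely many cubes of a small fixed size. The mean of $\nabla w$ on each of them is $O(h)$ by (H3), and (R5) completes the proof.\qed

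\medskip
\noindent\textbf{C. Proof of Theorem~\ref{thm:lower}:}
Constants here may depend on $d$ and $m$. Let $C_1$ be the constant of Theorem~\ref{thm:global} for $\D(\frac12,2)$. In Section~\ref{sec:sharp}, take $l$ so small that $C_1tL(1/t)\le1/32$ for $t\le4l$.

\smallskip
\emph{Step 1: One block.} Let $h=2^{-k}$, $J=\lfloor k/(4m+8)\rfloor$ and $z=x-x^*$. Fix $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and put
\[
q=\sum_{j=1}^J\chi(2^jz/r^*),\qquad v_1=\beta'z_1q,\qquad V=\beta'\big(\partial_2(z_2q)\,e_1-\partial_1(z_2q)\,e_2\big).
\]
Then $\dv V=0$. The gradients of the summands of $q$ are nonzero on disjoint annuli. Hence
\[
|\nabla v_1-V|=\beta'|z_1\nabla q-z_2\partial_2q\,e_1+z_2\partial_1q\,e_2|\le2\beta'\|\nabla\chi\|_\infty=\beta
\]
for a suitable fixed $\beta'$. Moreover, $\|v\|_{C^{m+2}}+\|V\|_{C^1}\le Ch^{-1/4}$. For large $k$, Lemma~\ref{lem:pin} applies with $f\equiv1$. We call the resulting density the \emph{block of level $k$}. It equals $1$ outside $B(o,l)$, belongs to $\D(\frac12,2)$, and satisfies
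\begin{equation}\label{C1}
\|g-1\|_{C^m}+\|T-\mathrm{id}\|_{C^1}\le Ch^{3/4},\qquad|T(x^*)-x^*|\ge\beta'Jh.
\end{equation}

\smallskip
\emph{Step 2: Insulation.} Call a level \emph{insulated} if it has an optimal dual solution with $|a|,|b|\le1/100$ that vanishes where $\|x-o\|_1\ge1/4$. By Lemma~\ref{lem:pin}, level $k$ is insulated for the block of level $k$. We show that, if $k$ is large and fixed, all sufficiently fine levels are insulated as well.

Let $h'$ be the mesh size of such a level, and let $(a,b)$ be an optimal dual solution. The function $u(x)=\max_y(x\cdot y-\frac12|y|^2+b(y))$, where $y$ ranges over the centers, is a potential of every optimal plan. Also $\varphi=\frac12|\cdot|^2+hv$ on $Q$. For every pair $(x,y)$ in an optimal support,
\[
a(x)=-w(x)-hv(x),\qquad b(y)=w(x)+hv(x)+\tfrac12|x-y|^2.
\]
Add a constant so that $w(o)=0$. By \eqref{e3} and the choice of $l$, we have $|w|\le h'/32$ on $B(o,4l)$. If $y\notin B(o,l)$, then $T(y)=y$, so \eqref{e1} gives $|x-y|^2=o(h')$. Since $v$ vanishes to second order at $y$, also $v(x)=o(h')$. Thus, for small $h'$,
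\[
|a|,|b|\le h'/16\le\kappa_{h'}\ \text{ on }B(o,3l)\setminus B(o,l),\qquad|a|,|b|\le l^2\ \text{ on }B(o,3l).
\]
The second bound uses \eqref{e1} and the smallness of $h\|v\|_{C^1}$.

Outside $B(o,l)$, truncate $a$ and $b$ to the interval $[-\kappa_{h'},\kappa_{h'}]$, and call the result $(\hat a,\hat b)$. Nothing changes on $B(o,3l)$. We check the dual constraint for a pair $(x,y)$.
\begin{itemize}
\item If both points lie in $B(o,3l)$, the constraint is unchanged.
\item If both lie outside $B(o,l)$, then $\hat a(x)$ is the median of $-\kappa_{h'}(x),a(x),\kappa_{h'}(x)$, and $-\hat b(y)$ is the median of $-\kappa_{h'}(y),-b(y),\kappa_{h'}(y)$. Each entry of the first triple exceeds the corresponding entry of the second by at most $\frac12|x-y|^2$. The same is then true of the medians.
\item In the remaining case, $\frac12|x-y|^2\ge2l^2\ge\hat a(x)+\hat b(y)$.
\end{itemize}
At a center $x\notin B(o,3l)$, the source and target masses are equal, and $a(x)+b(x)\le0$. Truncation is odd and $1$-Lipschitz, so $\hat a(x)+\hat b(x)\ge a(x)+b(x)$. Hence $(\hat a,\hat b)$ is optimal, and the level is insulated.

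\smallskip
\emph{Step 3: Infinitely many blocks.} The cubes $Q_i=[2^{-i},2^{1-i}]^d$, $i\ge1$, have disjoint interiors. We place in $Q_i$ a rescaled copy of the block of level $k_i-i$, where $k_i\ge2i$ is chosen inductively. Let $g_i$ be the density that consists of the first $i$ blocks and equals $1$ elsewhere, and let $g_0\equiv1$. By Steps 1 and 2, we may take $k_i$ so large that:
\begin{enumerate}[label=(\alph*)]
\item level $k_i-j$ is insulated for the $j$-th block, for every $j\le i$;
\item $\|g_i-g_{i-1}\|_{C^m}\le\min\{2^{-i-1},\tau_1,\dots,\tau_{i-1}\}$, with the tolerances $\tau_j>0$ defined below;
\item the Brenier map of the rescaled $i$-th block is within $2^{-i-1}$ of the identity in $C^1$.
\end{enumerate}

Consider level $k_i$ for the target $g_i$, and put $h=2^{-k_i}$. On $Q_j$, $j\le i$, use the rescaled dual solution from (a), multiplied by $4^{-j}$. For $j=i$, take the one from Lemma~\ref{lem:pin}. Set $a=b=0$ on the rest of $Q$. If $x\in Q_j$ and $a(x)\ne0$, then $\dist(x,\partial Q_j)\ge2^{-j}/4$ and $a(x)\le4^{-j}/100$. The same holds for $b$. Thus $a(x),b(y)<\frac14|x-y|^2$ whenever $x$ and $y$ lie in different pieces.

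This dual solution is therefore feasible. It is optimal, because its value is the cost of the optimal block plans together with the identity on the rest of $Q$. No tight pair joins different pieces. By Lemma~\ref{lem:pin}, every optimal plan moves the centers in $Q_i$ by at most $h$ in each coordinate.

Limits of optimal plans under convergence of the marginals are optimal. By compactness, there is $\tau_i>0$ with the following property. For every target density within $\tau_i$ of $g_i$ in the supremum norm, every optimal plan at level $k_i$ gives each center in $Q_i$ at least one partner within $h$ in each coordinate. This completes the induction.

\smallskip
\emph{Step 4: Conclusion.} Let $g=\lim g_i$. By (b), $g\in C^m(Q)$ and $\frac12\le g\le2$. The blocks are disjoint, so $\|g-g_i\|_\infty\le\tau_i$. By (c), the block maps fit together to the gradient of a convex function, which is the Brenier map $T$.

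Let $(x,y)\in\spt\pi_{k_i}$, where $x$ and its neighbors $x\pm he_j$ are centers in $Q_i$. Compare $(x,y)$ with these neighbors and their nearby partners. Monotonicity of the support gives $\|y-x\|_\infty\le2h$. On the other hand, by \eqref{C1}, the copy $x_i^*\in Q_i$ of $x^*$ satisfies $|T(x_i^*)-x_i^*|\ge c_1k_ih$ for a fixed $c_1>0$. Since $\dist(x_i^*,\partial Q_i)\ge2^{-i}/4$, it follows that
\[
\dist\big((x_i^*,T(x_i^*)),\spt\pi_{k_i}\big)\ge\tfrac12c_1k_i2^{-k_i}\qquad\text{for large }i.
\]
Applying this to the center nearest to $x_i^*$ and one of its partners proves (i). If (ii) failed, Lemma~\ref{lem:chain} with $R_j=cj$ would bound the same distance by $C(ck_i+1)2^{-k_i}$ for large $i$. This is impossible if $c$ is small.\qed

\end{document}
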